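# k-Anonymity on Tables of Dimension d: An O(k^{1−1/d})-Approximation and Its Conditional Near-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much information must be given up to make a table $k$-anonymous in polynomial time. The best known approximation ratio in terms of $k$ is $O(k)$. We show that the *dimension* of the table determines when this can be improved by a power of $k$. For binary tables this is the VC dimension of the rows. For tables of dimension at most $d\ge2$, over any alphabet and with any generalization hierarchies, we give an $O(k^{1-1/d})$-approximation whose running time is a polynomial independent of $k$ and $d$. Assuming that 3SAT with $M$ clauses has no randomized algorithm running in time $2^{O(M^{0.96})}$, we show that for each fixed $d\ge 2$ this ratio is optimal up to a polylogarithmic factor in $k$. The lower bound holds even for binary tables with $d$ ones per row. Under the same assumption we obtain a dichotomy for suppression: a hereditary class of tables admits an $O(k^{1-\varepsilon})$-approximation for some $\varepsilon>0$ if and only if its dimension is bounded.

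**Keywords:** Anonymity, Approximation Algorithms, VC Dimension, Hardness of Approximation

## 1. Introduction

Hospitals, retailers and search engines hold personal records that others would like to analyze. A standard way to publish such records is to make them *$k$-anonymous* (Samarati, 2001; Sweeney, 2002). Entries are hidden or coarsened until each published row coincides with at least $k-1$ others. Everything that is published remains true, and the difficulty lies in hiding little. In the following example, six patients have two diagnoses each, and the release on the right is 3-anonymous.

| Asthma | Diabetes | Gout | Migraine | Release |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | `* * * 0` |
| 1 | 0 | 1 | 0 | `* * * 0` |
| 0 | 1 | 1 | 0 | `* * * 0` |
| 1 | 0 | 0 | 1 | `* * * 1` |
| 0 | 1 | 0 | 1 | `* * * 1` |
| 0 | 0 | 1 | 1 | `* * * 1` |

Meyerson and Williams (2004) proved that minimizing the number of hidden entries is NP-hard. Aggarwal, Feder, Kenthapadi, Motwani, Panigrahy, Thomas, and Zhu (2005) gave an $O(k)$-approximation that works with the graph of pairwise distances between rows. They showed that this graph cannot support a better ratio, and asked for hardness of approximation for unrestricted algorithms.

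A ratio of $O(\log k)$ is possible on $n$ rows in time $n^{O(k)}$ (Park and Shim, 2007; Gionis and Tassa, 2009), and a ratio equal to the number of attributes is possible in polynomial time (Liang and Yuan, 2013). In terms of $k$, however, $O(k)$ has remained the best polynomial-time guarantee. Chakaravarthy, Pandit, and Sabharwal (2010) list breaking it as an open problem. The published lower bounds that we know of are small constants (Bonizzoni, Della Vedova, and Dondi, 2007; Blocki and Williams, 2010; Chakaravarthy et al., 2010).

The example that limits the distance graph is very special, since one of its two tables contains every possible column on $k$ rows. This suggests asking which tables are responsible for the factor $k$. We answer this question. One parameter, the dimension $d$, gives the ratio $O(k^{1-1/d})$. Under a hypothesis on the running time of 3SAT, the exponent is optimal for every $d\ge2$, and bounded dimension is the only hereditary restriction that lowers the exponent below 1.

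## 2. Model and Results

We use one notation for suppression and generalization. A table has $n\ge k\ge2$ rows and a set of *features* with positive rational weights $w$. Every row has a value on every feature.

- For *$k$-Anonymity with Suppression*, the features are the attributes, each of weight 1.
- For *$k$-Anonymity with Generalization*, an attribute $j$ with $l_j$ levels of generalization gives features $(j,0),\dots,(j,l_j-1)$ of weight $1/l_j$. The value of a row on $(j,h)$ is its $j$th entry generalized to level $h$.

Let $D(x,y)$ be the set of features on which rows $x$ and $y$ differ, and let $\mathrm{dist}(x,y)=w(D(x,y))$. For a set $C$ of rows, let $\mathrm{span}(C)$ be the weight of the features that are not constant on $C$. For every $x\in C$,
$$\mathrm{span}(C)=w\Big(\bigcup_{y\in C}D(x,y)\Big).$$
Thus span is monotone, and it is subadditive on sets that share a row.

A *solution* is a partition $\mathcal P$ of the rows into *clusters* of at least $k$ rows, and
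$$\mathrm{cost}(\mathcal P)=\sum_{C\in\mathcal P}|C|\,\mathrm{span}(C).$$
This is the objective of Aggarwal et al. (2005): a cluster must raise attribute $j$ to level $r$ exactly when $r$ of the features $(j,h)$ are not constant on it. We write $OPT$ for the minimum cost. The parameter $k$ is part of the input.

**Definition 1 (Dimension)** *A set $C$ of rows shatters a set $J$ of features if there is a row $x\in C$ such that every subset of $J$ equals $D(x,y)\cap J$ for some $y\in C$. The dimension of $C$ is the largest size of a set that it shatters. The dimension of a table is that of its set of rows.*

This is the graph dimension of learning theory (Natarajan, 1989). For binary tables it is the VC dimension of the rows.

For example, consider suppression on a table in which each row has at most $d$ entries different from a default symbol, as in set-valued data (Motwani and Nabar, 2008). Such a table has dimension at most $d$. Indeed, if $J$ is shattered with respect to $x$, then some row differs from $x$ on exactly those features of $J$ where $x$ has the default. That row has no default entry in $J$.

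**Theorem 2** *There is a deterministic polynomial-time algorithm for $k$-Anonymity with Generalization with the following guarantee. For every integer $d\ge2$ and every solution $\mathcal P$ whose clusters have dimension at most $d$, the output costs at most $1656\,k^{1-1/d}\,\mathrm{cost}(\mathcal P)$. In particular, it is an $O(k^{1-1/d})$-approximation on tables of dimension at most $d$.*

The algorithm is not told $d$, and only the clusters of $\mathcal P$ need to have low dimension. Our lower bounds use the following assumption.

**Hypothesis H** *No bounded-error randomized algorithm decides 3SAT on formulas with $M$ clauses in time $2^{O(M^{0.96})}$.*

Hypothesis H follows from the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026), which makes the same assertion for every exponent below 1. We do not use the Exponential Time Hypothesis, whose recent refutation is discussed in that paper.

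**Theorem 3** *Assume Hypothesis H and fix $d\ge2$. No randomized polynomial-time algorithm for $k$-Anonymity with Suppression achieves the ratio $k^{1-1/d}/(\log_2k)^{60d}$ for all sufficiently large $k$, even on binary tables with exactly $d$ ones in each row.*

Call a class of tables *hereditary* if it is closed under deleting and reordering rows and columns, and under one-to-one renaming of the symbols in a column.

**Theorem 4** *Consider $k$-Anonymity with Suppression on a hereditary class of tables over arbitrary alphabets. If the class has bounded dimension, there is a polynomial-time $O(k^{1-\varepsilon})$-approximation for some $\varepsilon>0$. If its dimension is unbounded then, assuming Hypothesis H, there is none for any $\varepsilon>0$.*

**Sources of the techniques.** The algorithm combines the packing bound of Haussler (1995) with the tree construction used for low-crossing spanning trees (Chazelle and Welzl, 1989). Work on low-crossing partitions, recently by Csikós and Mustafa (2026), bounds crossings in terms of the size of the set system. Here we need a bound relative to the optimum, whose clusters are unknown. Our choice of hubs resembles the facility location method of Mettu and Plaxton (2003), and our covering step is the greedy rule of Chvátal (1979).

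The lower bound uses the incidence tables from the NP-hardness proof of Aggarwal et al. (2005). Its graph of partial assignments, and the count behind Lemma 7, are adapted from Manurangsi (2026). Chalermsook et al. (2017) subsampled that graph, and Lemma 8 adds a counting argument in the style of Kleitman and Winston (1982).

The closest earlier lower bound rules out an $o(\sqrt k)$-approximation for Smallest $k$-Edge Subgraph under an average-case hypothesis (Manurangsi, Rubinstein, and Schramm, 2021). Laekhanukit, Manurangsi, and Trabelsi (2026) also build hypergraphs from the cliques of locally sparse graphs. Those problems ask for one dense set, whereas we must place every row in one. For this we borrow the idea of zero-knowledge probabilistically checkable proofs (Kilian, Petrank, and Tardos, 1997), with a gadget similar to the private circuits of Ishai, Sahai, and Wagner (2003).

Section 3 proves Theorem 3, Section 4 proves Theorem 2, and Section 5 proves Theorem 4. Section 6 lists open questions.

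## 3. Hardness of k-Anonymity with d Ones per Row

Fix $d\ge2$. Constants in this section may depend on $d$. We build a graph from a formula and use some of its $d$-cliques as rows. If the formula is unsatisfiable, all small subgraphs will be sparse. If it is satisfiable, each satisfying assignment will give a large clique.

The rows must be covered by these large cliques, yet we must choose them without knowing a satisfying assignment. The first step makes this possible.

### 3.1 Masking the Satisfying Assignments

We use the PCP theorem of Dinur (2007), as stated in Theorem 6 of Manurangsi (2026). A 3CNF formula $\varphi$ with $M$ clauses can be converted in polynomial time into a 3CNF formula $\varphi'$ with at most $M\,\mathrm{polylog}\,M$ clauses, in which each variable has at most a constant number $B$ of occurrences. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise every assignment violates a constant fraction of the clauses of $\varphi'$. By repeating literals, we may assume that every clause has three.

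**Lemma 5** *Fix an integer $\tau\ge1$. From $\varphi$ one can compute in polynomial time a system $\Psi$ of constraints on $\nu\le M\,\mathrm{polylog}\,M$ Boolean variables, and a partition of the variables into groups of size $O(1)$, with these properties.*

*(a) Each constraint involves at most 9 variables, and each variable occurs in $O(1)$ constraints. If $\varphi$ is unsatisfiable, every assignment violates $\Omega(\nu)$ constraints.*

*(b) Given a partial assignment $\sigma$ that sets at most $\tau$ variables in each group, one can compute a number $\omega(\sigma)$ in time $2^{O(|\sigma|)}\mathrm{poly}(\nu)$. If $\varphi$ is satisfiable, there is a nonempty set $\mathcal A$ of satisfying assignments of $\Psi$ such that, for every such $\sigma$, the fraction of $\mathcal A$ extending $\sigma$ is $\omega(\sigma)$.*

**Proof** Arithmetic on bits is modulo 2. Let $c=(B+1)\tau+1$. Replace each variable $x$ of $\varphi'$ by a group of *shares* $x_1,\dots,x_c$, whose sum represents $x$. For a literal $\ell$ of $x$, put $\bar\ell_i=x_i$, except that $\bar\ell_1=x_1+1$ if $\ell$ is positive. Then $\sum_i\bar\ell_i=1$ exactly when $\ell$ is false.

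For a clause with literals $\ell,\ell',\ell''$ and a triple $v=(i,j,l)\in[c]^3$, let $\theta_v=\bar\ell_i\,\bar\ell'_j\,\bar\ell''_l$. The clause is satisfied exactly when $\sum_v\theta_v=0$. Give the clause its own copy $\Gamma$ of the grid graph on $[c]^3$, and a group consisting of one variable $f_g$ for each edge $g$ of $\Gamma$. Its constraints are
$$\sum_{g\ni v}f_g=\theta_v\qquad(v\in[c]^3).$$
Each involves at most six edge variables and three shares. Summing them gives $\sum_v\theta_v=0$, so every violated clause forces a violated constraint. This proves (a).

Now fix a satisfying assignment of $\varphi'$, and let $\mathcal A$ consist of the solutions of $\Psi$ whose shares represent it. We use a standard fact: on a connected graph, equations of the displayed form are solvable exactly when their right sides sum to zero, and the number of solutions then depends only on the graph. Hence a uniform member of $\mathcal A$ is obtained by choosing uniform shares with the prescribed sums, and then a uniform solution on each grid.

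Consider one grid, and let $E'$ be the set of its edges that $\sigma$ sets. A *plane* is obtained by fixing one coordinate, and it is *damaged* if it contains an edge of $E'$. In each direction at most $\tau<c$ planes are damaged. Planes of different directions intersect, so all undamaged planes lie in one component $K_0$ of $\Gamma-E'$. Every vertex outside $K_0$ lies in three damaged planes.

Values on $E'$ extend to a solution exactly when every component $K$ of $\Gamma-E'$ satisfies
$$\sum_{v\in K}\Big(\theta_v+\sum_{g\in E',\,g\ni v}f_g\Big)=0 .$$
The equation for $K_0$ follows from the others. So, given the shares, the values on $E'$ are uniform among the solutions of the equations for $K\ne K_0$. These equations mention only shares indexed by damaged planes, at most $\tau$ per literal.

Counting also the shares set by $\sigma$, at most $(B+1)\tau<c$ shares of any variable are relevant. The relevant shares are therefore independent uniform bits, whichever assignment of $\varphi'$ was fixed. There are $O(|\sigma|)$ of them, and we compute the probability of extending $\sigma$ by enumerating these shares and the values on the sets $E'$. This calculation uses no satisfying assignment, and we take it as the definition of $\omega(\sigma)$. ■

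### 3.2 The Reduction

**Construction of the graph.** Apply Lemma 5 with $\tau=20d$. We may assume that $\nu$ is large, since otherwise $\Psi$ can be solved by brute force. Let $p$ be the largest power of $1/2$ that is at most $\nu^{-1/20}$, and put
$$q=2^{\lceil\nu^{1/40}\rceil},\qquad \pi=(1-p)^\nu,\qquad N=\lceil q/\pi\rceil=2^{O(\nu^{0.95})}.$$
Draw independent partial assignments $\sigma_1,\dots,\sigma_N$. In each, every variable independently receives 0 with probability $p$, receives 1 with probability $p$, and is otherwise unset. A sample is *admissible* if

- it sets at most $2p\nu$ variables,
- it sets at most 20 variables in each group, and
- it violates no constraint whose variables it sets completely.

The vertices of the graph $H$ are the indices of the admissible samples. Two vertices are adjacent if their samples give opposite values to no variable.

**Construction of the tables.** For a $d$-clique $e$ of $H$, let $\sigma_e$ be the union of its samples. It sets at most $\tau$ variables per group and $O(\nu^{0.95})$ in all. For $i=0,\dots,\nu$, let
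$$R_i=\{e:\omega(\sigma_e)\ge2^{-i}\}.$$
The table $T_i$ has $N$ columns and a row for each $e\in R_i$, with ones in the $d$ columns of $e$ and zeros elsewhere. Finally, let
$$k=\left\lfloor\frac{(q/2d)^d}{2\nu(\nu+1)}\right\rfloor .$$
The whole construction takes time $2^{O(\nu^{0.95})}$.

**Lemma 6** *If $\varphi$ is satisfiable then, with probability $1-o(1)$, some $T_i$ has at least $k$ rows and a solution of cost at most $8q|R_i|$.*

**Proof** For $a\in\mathcal A$, let $Q_a$ be the clique of vertices whose samples agree with $a$. A sample agrees with $a$ with probability $\pi$. Given this, it violates no constraint, and it sets each variable independently with probability $p/(1-p)$. It then overloads some group with probability $O(\nu p^{21})=o(1)$, and sets more than $2p\nu$ variables with probability $o(1)$. So $|Q_a|$ is binomial with mean $(1\pm o(1))q$. By the Chernoff bound and a union bound over at most $2^\nu$ assignments, with probability $1-o(1)$ we have $q/2\le|Q_a|\le2q$ for all $a\in\mathcal A$. Assume this.

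A $d$-clique $e$ lies in $Q_a$ exactly when $a$ extends $\sigma_e$. Also, every nonzero $\omega(\sigma_e)$ is at least $2^{-\nu}$. Hence, for uniform $a\in\mathcal A$,
$$\sum_{i=0}^{\nu}2^{1-i}|R_i|\ \ge\ \sum_e\omega(\sigma_e)\ =\ \mathbb E_a\binom{|Q_a|}{d}\ \ge\ (q/2d)^d .$$
Some $i$ therefore satisfies $|R_i|\ge2^i\nu k$.

Choose $2^i\nu$ independent uniform members $a$ of $\mathcal A$. A given $e\in R_i$ lies in none of their cliques $Q_a$ with probability at most $\exp(-\nu)$. Since $|R_i|\le N^d<\exp(\nu)$, some $2^i\nu\le|R_i|/k$ of the cliques $Q_a$ cover $R_i$.

Sort the rows by the first of these cliques that contains them, which gives at most $|R_i|/k$ runs. Cut the sorted list into $\lfloor|R_i|/k\rfloor$ consecutive clusters with sizes in $[k,2k)$. At most $2|R_i|/k$ pairs of a cluster and a run intersect, and each such pair contributes at most $2q$ nonzero columns to its cluster. The cost is at most $2k\cdot2q\cdot2|R_i|/k=8q|R_i|$. ■

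### 3.3 Unsatisfiable Formulas

A *box* is a list $L=(L_1,\dots,L_\nu)$ of subsets of $\{0,1\}$. A partial assignment *fits* $L$ if each value that it gives to a variable $j$ lies in $L_j$. The box is *narrow* if $\sum_j|L_j|\le\nu$.

**Lemma 7** *If $\varphi$ is unsatisfiable, then for every narrow box a sample is admissible and fits the box with probability at most $\delta\pi$, where $\delta=\exp(-\Omega(\nu^{11/20}))$.*

**Proof** Let $r_0$ and $r_2$ count the sets $L_j$ of size 0 and 2. Narrowness gives $r_2\le r_0$. The probability of fitting is
$$(1-2p)^{r_0}(1-p)^{\nu-r_0-r_2}\ \le\ \pi\Big(\frac{1-2p}{(1-p)^2}\Big)^{r_0}\ \le\ \pi(1-p^2)^{r_0}.$$
Suppose that every assignment violates at least $\beta\nu$ constraints and that each variable occurs in at most $\Lambda$ constraints. If $r_0\ge\beta\nu/(4\Lambda)$, the displayed bound suffices.

Otherwise, extend the values of the singleton sets $L_j$ to a full assignment. At most $2r_0\Lambda\le\beta\nu/2$ of the constraints that it violates involve a variable whose set is not a singleton. Among the remaining violated constraints, choose $\Omega(\nu)$ with pairwise disjoint variables. Given that the sample fits, it sets each of these constraints completely with probability at least $p^9$, independently. It is therefore admissible with conditional probability at most $(1-p^9)^{\Omega(\nu)}=\exp(-\Omega(\nu^{11/20}))$. ■

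Let $t=\lceil\sqrt\nu\rceil$ and $\Delta=100t\nu$.

**Lemma 8** *If $\varphi$ is unsatisfiable then, with probability $1-o(1)$, every nonempty set of at most $dk$ vertices of $H$ induces a subgraph with a vertex of degree less than $\Delta$.*

**Proof** We exclude two events. The first is that $t$ admissible samples fit one narrow box. By Lemma 7 its probability is at most $4^\nu(N\delta\pi)^t\le4^\nu(2q\delta)^t=o(1)$.

For a set $Y$ of $t$ indices, let $L_j(Y)$ be the set of values that their samples give to variable $j$. Define the *opposite box* of $Y$ by $L'_j(Y)=\{b:1-b\notin L_j(Y)\}$, so that $|L_j(Y)|+|L'_j(Y)|=2$. A set $S$ of indices *catches* an index $z\notin S$ if $\sigma_z$ is admissible and fits the opposite box of some $t$-subset of $S$, and that box is narrow. Given the samples in $S$, the other indices are caught independently, each with probability at most $|S|^t\delta\pi$.

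The second event is that, for some $v$ with $1\le v\le dk$, a set of at most $v/\nu$ indices catches at least $v/2$ others. Since $N+1\le2^\nu$, there are at most $(N+1)^{v/\nu}\le2^v$ such sets. Moreover $t\log(dk)=O(\nu^{21/40})$, so $2q(dk)^t\delta=o(1)$. The second event thus has probability at most
$$\sum_{v\ge1}2^v\big(2q(dk)^t\delta\big)^{v/2}=o(1).$$

Suppose that neither event occurs, and that a set $W$ of $v\le dk$ vertices induces minimum degree at least $\Delta$. Form $S$ by keeping each vertex of $W$ independently with probability $1/(10\nu)$. Each vertex has at least $10t$ neighbors in $S$ in expectation, so it has fewer than $t$ with probability $o(1)$. By Markov's inequality, some outcome has $|S|\le v/\nu$ and leaves at most $v/4$ vertices of $W$ with fewer than $t$ neighbors in $S$.

Hence at least $v/2$ vertices $z\in W\setminus S$ have a set $Y$ of $t$ neighbors in $S$. The samples of $Y$ fit $L(Y)$, so $L(Y)$ is not narrow and its opposite box is narrow. By adjacency, $\sigma_z$ fits the opposite box. Thus $S$ catches at least $v/2$ indices, a contradiction. ■

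**Proof of Theorem 3** Suppose that the conclusion of Lemma 8 holds. Any $k$ rows of a table $T_i$ use a set $W$ of at most $dk$ vertices. Repeatedly deleting a vertex of minimum degree shows that $W$ contains at most $|W|\Delta^{d-1}$ cliques of size $d$. So $|W|\ge k/\Delta^{d-1}$. At most $d$ vertices belong to all $k$ rows, and every other vertex of $W$ gives a nonconstant column. Therefore every solution of every $T_i$ costs at least
$$|R_i|\big(k/\Delta^{d-1}-d\big)\ \ge\ |R_i|\,k/(2\Delta^{d-1}).\tag{1}$$

The ratio between this bound and that of Lemma 6 is $k/(16q\Delta^{d-1})$. We have $q=O(k^{1/d}\nu)$, $\Delta=O(\nu^{3/2})$ and $\nu\le(\log_2k)^{40}$. The ratio is therefore $\Omega\big(k^{1-1/d}/(\log_2k)^{60d-20}\big)$, which exceeds $k^{1-1/d}/(\log_2k)^{60d}$ for large $\nu$.

Given an algorithm with the latter ratio, run it a constant number of times on each $T_i$ with at least $k$ rows. Accept if some solution costs less than the right side of (1). This decides $\varphi$ with bounded error in time $2^{O(\nu^{0.95})}\le2^{O(M^{0.96})}$, contrary to Hypothesis H. ■

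**Observation 9** *The proof remains valid if the ones in the tables are replaced by arbitrary nonzero symbols.*

Indeed, Lemma 6 counts all columns that are nonzero somewhere in a cluster. Bound (1) counts only columns that are zero in one row of a cluster and nonzero in another.

## 4. Algorithm for Tables of Dimension d

For now the algorithm is given $d\ge2$. Write $\alpha=1-1/d$. Fix a solution $\mathcal P$ whose clusters have dimension at most $d$. Splitting a cluster increases neither cost nor dimension, so we may assume that all its clusters have fewer than $2k$ rows.

**Construction of the Anchored Graphs.** For each row $x$, called the *anchor*, form a complete graph $G_x$ on the rows and one extra vertex, the *root*. Row $y$ is labeled by the set $D(x,y)$, and the root by the empty set. The weight of an edge is the weight of the symmetric difference of its two labels. In a binary table the edge between $y$ and $z$ has weight $\mathrm{dist}(y,z)$, whatever the anchor.

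**Limitations of the Distance Graph.** On larger alphabets, pairwise distances do not suffice even in dimension 1. Compare the $k\times k$ identity matrix with a table of $k$ rows and two columns in which all symbols are different. Both have dimension 1 and all distances equal to 2. Their optimal costs are $k^2$ and $2k$. The anchored graphs tell them apart.

On binary tables, our algorithm for a given $d$ reads only the distances, and its analysis yields an estimate of $OPT$ within $O(k^\alpha)$. For infinitely many $k$, distances allow no better estimate. To see this, take a prime power $r$ and the table of hyperplanes against points in the $d$-dimensional projective space over $\mathbb F_r$. It has $k=(r^{d+1}-1)/(r-1)$ rows and as many columns, and all distances are $2r^{d-1}$. Its dimension is at most $d$, because shattered points are independent and lie in a common hyperplane. The identity matrix with every column repeated $r^{d-1}$ times has the same distances, and its cost is larger by a factor $r^{d-1}=\Omega(k^\alpha)$.

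**Idea Behind the Algorithm.** The rows of a low-dimensional cluster cannot all be far apart relative to its span. In the anchored graph, any $u$ of them can be joined by a tree of weight $O(u^\alpha)$ times the span. Light trees can be found efficiently, and each certifies that its rows have small span.

Repeatedly extracting such trees on $k$ rows will strand some rows. Letting stranded rows reuse rows that are already covered would lose a logarithmic factor. We avoid this loss by first reserving $k$ rows at each of a set of locations. The remaining rows can then join these locations in pieces of any size.

**Outline of the Algorithm:**

1. Choose *hubs*, and reserve a *core* of $k$ rows for each hub.
2. Cover the other rows greedily by *pieces*, and send each piece to a hub.
3. Cut the rows at each hub into clusters.

### 4.1 Algorithm for Selecting Rows of Small Span

We use two published results.

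- (Haussler, 1995) If a family of sets has VC dimension at most $d$, and the symmetric difference of any two members has probability at least $\epsilon>0$ under some distribution, then the family has at most $e(d+1)(2e/\epsilon)^d$ members.
- (Garg, 2005) The minimum-weight tree that contains a given root and a given number of vertices can be approximated within a factor 2 in polynomial time.

For a row $x$, a set $U$ of rows and $1\le u\le|U|$, the procedure SELECT$(x,U,u)$ applies Garg's algorithm to the subgraph of $G_x$ induced by $U$ and the root. It prunes leaves until the tree has exactly $u$ rows besides the root. It returns these rows $P$ and the weight $b$ of the tree.

**Lemma 10** *The output satisfies $\mathrm{span}(P\cup\{x\})\le b$. If $C\in\mathcal P$, $x\in C$ and $|C\cap U|\ge u$, then $b\le66\,u^\alpha\,\mathrm{span}(C)$.*

**Proof** A feature in $D(x,y)$ belongs to the label of $y$ but not to that of the root. It therefore contributes to some edge on the tree path between them. This gives the first claim.

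For the second, let $s=\mathrm{span}(C)$. If $s=0$, the rows of $C$ and the root are joined by edges of weight zero. Otherwise, normalize the weights of the features that are not constant on $C$ to a distribution. The labels of the rows of $C$ are subsets of these features and have VC dimension at most $d$. By Haussler's bound, any $v\ge2$ rows of $C$ include two that are joined by an edge of weight at most
$$2e\big(e(d+1)\big)^{1/d}v^{-1/d}s\ \le\ 16\,v^{-1/d}s .$$
Start with $u$ rows of $C\cap U$. Repeatedly record such an edge and discard one of its ends. Join the last row to the root, at weight at most $s$. The result is a tree of weight at most
$$s+16s\sum_{v=2}^uv^{-1/d}\ \le\ s+16s\,u^\alpha/\alpha\ \le\ 33\,u^\alpha s .$$
Garg's algorithm loses at most a factor 2. ■

### 4.2 Algorithm for Reserving Cores

The *scales* are $0,w_0,2w_0,4w_0,\dots$, where $w_0$ is the smallest feature weight. They end with the first scale that is at least the total weight. At scale $s$, a row is *free* if its distance from every hub chosen so far exceeds $2s$.

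**Algorithm CORES**

For each scale $s$ in increasing order, repeat the following as long as it succeeds.

1. For each free row $x$, let $U_x$ be the set of free rows within distance $s$ of $x$. If $|U_x|\ge k$, call SELECT$(x,U_x,k)$.
2. If some call returns $(P,b)$ with $b\le66k^\alpha s$, choose one such call. Make $x$ a hub and $P$ its core, with *charge* $b$.

A hub is only a location and need not belong to its core. The rows of a core are never free again, so the cores are disjoint and the algorithm takes polynomial time.

For a row $y$ in a cluster $C\in\mathcal P$, let $s(y)$ be the least scale that is at least $\mathrm{span}(C)$. Then $s(y)\le2\,\mathrm{span}(C)$.

**Lemma 11** *By the end of scale $s(y)$, every row $y$ is within distance $3s(y)$ of a hub. The total charge of the cores is at most $132\,k^{\alpha-1}\mathrm{cost}(\mathcal P)$.*

**Proof** Let $y\in C\in\mathcal P$ and $s=s(y)$. If all rows of $C$ were free at the end of scale $s$, then $C\subseteq U_y$, and by Lemma 10 the call for $y$ would succeed. So some row of $C$ is within distance $2s$ of a hub, and $y$ is within distance $3s$ of that hub.

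Any scale $s'>s(y)$ satisfies $2s'\ge3s(y)$, so $y$ is not free at scale $s'$. Thus every row $y$ of a core formed at scale $s$ has $s(y)\ge s$. The charge of that core $P$ is at most
$$66k^\alpha s\ \le\ 66k^{\alpha-1}\sum_{y\in P}s(y).$$
The cores are disjoint and $\sum_ys(y)\le2\,\mathrm{cost}(\mathcal P)$, so the bound follows. ■

### 4.3 Algorithm for Covering the Remaining Rows

**Algorithm COVER**

Let $U$ be the set of rows outside the cores. Repeat the following until $U$ is empty.

1. For every row $x$ of the table and every $u$ with $1\le u\le\min\{|U|,2k-1\}$, call SELECT$(x,U,u)$ to get $(P,b)$. The *charge* of this candidate is $b$ plus the distance from $x$ to its nearest hub.
2. Take a candidate with the least charge per row. Make $P$ a piece, send it to the hub nearest to its anchor, and remove $P$ from $U$.

**Lemma 12** *The total charge of the pieces is at most $144\,k^{\alpha-1}\mathrm{cost}(\mathcal P)$.*

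**Proof** Divide the charge of each piece equally among its rows. Fix $C\in\mathcal P$ and $x\in C$. Order the rows of $C$ outside the cores by the time at which they are covered. Just before the $u$th row from the end is covered, we have $|C\cap U|\ge u$. By Lemmas 10 and 11, the candidate for $x$ and $u$ then has charge at most
$$66u^\alpha\,\mathrm{span}(C)+3s(x)\ \le\ 72u^\alpha\,\mathrm{span}(C).$$
So that row pays at most $72u^{\alpha-1}\mathrm{span}(C)$. Since $\alpha\ge1/2$ and $|C|\ge k$, the rows of $C$ together pay at most
$$72\,\mathrm{span}(C)\sum_{u=1}^{|C|}u^{\alpha-1}\ \le\ 144\,|C|^\alpha\,\mathrm{span}(C)\ \le\ 144\,k^{\alpha-1}|C|\,\mathrm{span}(C).$$
Summing over $C$ proves the lemma. ■

**Proof of Theorem 2** At each hub $h$, list the rows of its core and then those of its pieces, one piece after another. The list has at least $k$ rows. Cut it into consecutive clusters with sizes in $[k,2k)$.

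For every core or piece $P$ at $h$, Lemma 10 and subadditivity show that $\mathrm{span}(P\cup\{h\})$ is at most the charge of $P$. Hence the span of a cluster is at most the total charge of the cores and pieces that it meets. Each of these has fewer than $2k$ rows, so it meets at most three clusters. If $Z$ is the sum of all charges, the solution costs at most
$$6kZ\ \le\ 6k\,(132+144)\,k^{\alpha-1}\mathrm{cost}(\mathcal P)\ =\ 1656\,k^{1-1/d}\,\mathrm{cost}(\mathcal P).$$

Finally, a cluster with fewer than $2k$ rows has dimension at most $\log_2(2k)$. We run the algorithm for each $d=2,\dots,\lceil\log_2(2k)\rceil$, discard any run that creates no hub, and return the cheapest solution. ■

## 5. A Dichotomy for Hereditary Classes

**Proof of Theorem 4** The bounded case follows from Theorem 2. Suppose that the class $\mathcal C$ has unbounded dimension. Given $\varepsilon>0$, fix $d\ge2$ with $1/d<\varepsilon$.

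Call a table with columns $1,\dots,m$ *complete* if it has one row $y_e$ for each $d$-subset $e$ of the columns, and $y_e$ is nonzero exactly on $e$. The class contains a complete table for every $m\ge d$. To obtain one, take $m$ shattered columns, rename the symbols so that the row $x$ of Definition 1 is zero, and delete the unneeded rows and columns.

The reduction must be able to write such a table down, so we make its nonzero symbols regular. Color each set $X$ of $2d$ columns by the collection of triples $(e,e',j)$ such that
$$e,e'\subseteq X,\qquad j\in e\cap e',\qquad y_e[j]=y_{e'}[j],$$
where $X$ is identified with $[2d]$ in increasing order. The number of colors depends only on $d$. By Ramsey's theorem and heredity, $\mathcal C$ contains arbitrarily large complete tables in which all such sets $X$ have the same color. One color $\chi$ occurs for infinitely many $m$, and hence, by heredity, for every $m\ge2d$.

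The union of any two $d$-sets lies in a set of $2d$ columns. Thus $\chi$ determines which entries of each column are equal, and so determines the table up to renaming. With the constant $\chi$ built in, an algorithm can write down a complete table in $\mathcal C$ in time $m^{O(d)}$.

In the reduction of Section 3, construct this table for $m=N$ and keep the rows indexed by $R_i$. The result lies in $\mathcal C$ and differs from $T_i$ only in its nonzero symbols. By Observation 9, Hypothesis H rules out the ratio $k^{1-1/d}/(\log_2k)^{60d}$ on $\mathcal C$. For large $k$ this ratio exceeds any constant multiple of $k^{1-\varepsilon}$. ■

The positive half needs no hypothesis, and it is very general for binary data. Suppose that a hereditary class of binary tables omits even one binary table with distinct rows, say with $m$ columns. Then its dimension is less than $m$, and it admits an $O(k^{1-\varepsilon})$-approximation for some $\varepsilon>0$.

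## 6. Conclusion and further research directions

We gave an $O(k^{1-1/d})$-approximation for $k$-Anonymity on tables of dimension $d\ge2$. Under Hypothesis H, its exponent is optimal for every fixed $d$, and bounded dimension characterizes the hereditary classes on which suppression can be approximated within a smaller power of $k$ than the first.

Several questions remain. The two bounds differ by a factor $(\log k)^{O(d)}$, and we do not know whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$. We have not determined the best ratio in dimension 1. Our lower bound for dimension $d$ concerns the class of all such tables, and particular subclasses may be easier. Finding the exact exponent of every hereditary class would refine Theorem 4. It would also be useful to obtain the guarantee of Theorem 2 when each cluster must contain several distinct sensitive values.

## References

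G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.

J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. In *ICALP*, 2010.

P. Bonizzoni, G. Della Vedova, and R. Dondi. The k-anonymity problem is hard. arXiv:0707.0421, 2007.

V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. On the complexity of the k-anonymization problem. arXiv:1004.4729, 2010.

P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*, 2017.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

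M. Csikós and N. H. Mustafa. Low-crossing spanning paths via quasi-uniform sampling and their applications. arXiv:2610.32806, 2026.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

N. Garg. Saving an epsilon: A 2-approximation for the k-MST problem in graphs. In *STOC*, 2005.

A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. *IEEE Transactions on Knowledge and Data Engineering*, 21, 2009.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. In *STOC*, 1997.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

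B. Laekhanukit, P. Manurangsi, and O. Trabelsi. A note on approximability of densest at-least-k-subgraph. arXiv:2605.25464, 2026.

H. Liang and H. Yuan. On the complexity of t-closeness anonymization and related problems. arXiv:1301.1751, 2013.

P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, revision of October 2026. Earlier version in *STOC*, 2017.

P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021.

R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

R. Motwani and S. U. Nabar. Anonymizing unstructured data. arXiv:0810.5582, 2008.

B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4, 1989.

H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.

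P. Samarati. Protecting respondents' identities in microdata release. *IEEE Transactions on Knowledge and Data Engineering*, 13, 2001.

L. Sweeney. k-Anonymity: A model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 10, 2002.
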